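# Bounding and Prescribing the Determinants of Minimal Cycle Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle formulation of cyclic timetabling asks for an integral cycle basis, that is, a basis of determinant one. A cycle basis of minimal weight can be computed efficiently, but it need not be integral. We determine asymptotically how far from integral it can be.

For positive weights and cyclomatic number $k\ge2$, every minimal directed or undirected cycle basis has determinant at most $(2\log_2k)^{k/2}$. Conversely, every large integer $N$ is the determinant of the unique minimal directed cycle basis of an unweighted graph with cyclomatic number $(2+o(1))\ln N/\ln\ln\ln N$. The constant 2 is optimal. For odd $N$, this basis is also the unique minimal undirected one. Hence the largest determinant is $(\ln k)^{(1/2+o(1))k}$ in both classes. We also show that the least prime $p$ for which minimization over $\mathrm{GF}(p)$ yields a minimal directed basis is $(\frac12+o(1))k\ln\ln k$ in the worst case.

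## 1 Introduction and Scope

In cyclic timetabling, the durations along every cycle of a constraint graph have to add up to a multiple of the period time. One would like to impose this condition only on a short cycle basis. Liebchen [9] introduced the *determinant* of a cycle basis in order to describe when this is correct. If the determinant is $N$, the conditions on the basis define $N$ disjoint translates of the set of periodic tensions. Thus the determinant measures the error of the formulation, and the *integral* bases are those with $N=1$.

The first algorithm considered in [9] computes a minimal undirected cycle basis, for instance by Horton's method [3], and then evaluates its determinant. That paper closes by asking whether some minimal basis is always integral. We study the quantitative question behind this: which determinants can the algorithm encounter on a graph with cyclomatic number $k$?

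**Related Work.** Liebchen and Rizzi [10] gave graphs in which no minimal basis is integral. Gluing copies of such a graph at a vertex yields determinants $2^{\Omega(k)}$. In the other direction, Hadamard's inequality gives $|V|^{k/2}$ for every cycle basis, see the survey by Kavitha et al. [7]. We know of no better bounds for minimal bases. Riccardi and Lindner [14] recently studied the graphs that have an integral minimal basis for all weights, and proved this class to be minor-closed. Bounds on determinants also enter the algorithms that find minimal directed bases by computing modulo primes (Kavitha and Mehlhorn [6]).

The determinant is the order of the first homology group of the complex in which each basic cycle bounds a disc. Simplicial complexes with large torsion go back to Kalai [5], and Newman [13] constructed small ones with prescribed torsion. But $k$ triangles never give more than $3^{k/2}$. Larger determinants require long cycles, and these must still be the shortest cycles available.

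**Contribution and Scope.** In Section 2 we prove the upper bound $(2\log_2k)^{k/2}$ for all positive weights. Sections 3 to 5 contain our main result, a construction that realizes every large integer $N$ with asymptotically as few cycles as this bound permits. In particular, determinants of minimal bases can be superexponential. Section 6 derives the consequences.

The construction has three parts. A wheel gadget imposes an arbitrary relation on the cycles of a graph, but spends several new cycles on it. Stars attached to a random graph impose many relations for each cycle that they add. They provide almost the entire basis. Finally, we use a small number of wheels to connect many copies of this graph and to adjust the determinant to exactly $N$.

Our results are asymptotic and concern the determinant only. We make no claim about the weight by which integral bases exceed minimal ones.

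## 2 An Upper Bound for Minimal Cycle Bases

Let $G=(V,E)$ be a connected graph with arbitrarily oriented edges, and let $k=|E|-|V|+1$. Loops and parallel edges are allowed. The vector $\gamma(W)\in\mathbb Z^E$ of a walk $W$ counts forward minus backward traversals of each edge. Cycles are simple, and we do not distinguish a cycle from its reversal. The lattice of integer circulations is denoted by $Z(G)$.

Let $F$ be $\mathbb Q$ or $\mathrm{GF}(p)$. An *$F$-basis* is a set of $k$ cycles whose vectors are independent over $F$. The $\mathbb Q$-bases are called *directed* and the $\mathrm{GF}(2)$-bases *undirected*. Every $\mathrm{GF}(p)$-basis is a directed basis. For positive edge weights $w$, an $F$-basis is *minimal* if its total weight is smallest among the $F$-bases.

**Lemma 1 (Liebchen [9]).** *Let $\Gamma$ be the $|E|\times k$ matrix of a directed basis $\mathcal C$. A $k\times k$ minor of $\Gamma$ is nonzero if and only if its rows are the co-tree edges of a spanning tree. All nonzero minors of this size have the same absolute value, denoted by $\det\mathcal C$.*

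Restriction to the co-tree edges is an isomorphism $Z(G)\to\mathbb Z^k$. Hence $\det\mathcal C$ is the order of $Z(G)/\langle\mathcal C\rangle$. Moreover, $\mathcal C$ is a $\mathrm{GF}(p)$-basis if and only if $p\nmid\det\mathcal C$.

We compare the cycle weights with
$$\Psi(G):=\sum_{T}\ \prod_{e\notin T}w_e,$$
where $T$ ranges over the spanning trees. The next lemma is a multiplicative analysis of the edge deletion procedure of Rizzi [15].

**Lemma 2.** *Let $k\ge2$. A connected graph with positive weights and cyclomatic number $k'\le k$ has a set $\mathcal B$ of cycles that is a basis over every field and satisfies $\prod_{C\in\mathcal B}w(C)\le(2\log_2k)^{k'}\Psi(G)$.*

*Proof.* We use induction on $k'$. For $k'\le1$, the product equals $\Psi(G)$.

For $k'\ge2$, delete leaves and suppress vertices of degree two, adding the weights of merged edges. This changes neither $\Psi$ nor the cycle weights. We obtain a graph of minimum degree at least three on at most $2k'-2$ vertices. In such a graph, girth $2h$ requires $2^{h+1}-2$ vertices, and girth $2h+1$ requires $3\cdot2^h-2$. So some cycle $C$ has at most $2\log_2k'$ edges.

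Let $e$ be a heaviest edge of $C$. Then $w(C)\le 2w_e\log_2k$ and $\Psi(G)\ge w_e\Psi(G-e)$. Add $C$ to the basis obtained for $G-e$. ∎

**Theorem 1.** *For $k\ge2$ and positive weights, every minimal $F$-basis $\mathcal C$ satisfies*
$$\det\mathcal C\le(2\log_2k)^{k/2}.$$

*Proof.* The cycles form a linear matroid over $F$. Thus, for every $i$, the $i$-th lightest cycle of $\mathcal C$ is no heavier than the $i$-th lightest cycle of the basis $\mathcal B$ in Lemma 2. By Lemma 1, the Cauchy–Binet formula, and Hadamard's inequality,
$$(\det\mathcal C)^2\,\Psi(G)=\det\bigl(\Gamma^{\mathsf T}\operatorname{diag}(w)\,\Gamma\bigr)\le\prod_{C\in\mathcal C}w(C)\le\prod_{C\in\mathcal B}w(C)\le(2\log_2k)^k\,\Psi(G).\qquad∎$$

Minimality is essential. Double every edge of a cycle of length $k-1$. The cycles that go around this graph encode all vectors in $\{0,1\}^{k-1}$. Hence its bases attain the largest determinant of a $0/1$-matrix of order $k-1$, which is $k^{(1/2-o(1))k}$.

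## 3 Imposing a Relation by Short Cycles

From now on, graphs have unit weights. An edge to which we assign an integer length stands for a path of that length. Fix a positive multiple $R$ of 20, and call a cycle *short* if its length is at most $R$. Let $Q(G)$ be the quotient of $Z(G)$ by the subgroup that the short cycles generate.

**Definition 1 (Realization).** *A connected simple graph with cyclomatic number $k$* realizes *$N$ if, for some $R$, it has exactly $k$ short cycles and $Q(G)\cong\mathbb Z/N\mathbb Z$.*

In this case the short cycles form a directed basis of determinant $N$. As all other cycles are longer, it is the unique minimal directed basis. It is also the unique minimal $\mathrm{GF}(p)$-basis for every $p\nmid N$.

**Lemma 3.** *Let $G$ be connected, with girth greater than $2R/5$. Let $W$ be a closed walk of length at most $hR/5$, where $h\ge4$ is an integer. Then $G$ has a connected supergraph $G'$ of girth greater than $2R/5$ such that*

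1. *the cyclomatic number increases by $2h-1$,*
2. *the number of short cycles increases by $2h$, and*
3. *inclusion induces an isomorphism $Q(G)/\langle\gamma(W)\rangle\cong Q(G')$.*

*Proof.* Cut $W$ at vertices $v_1,\dots,v_h$ into pieces of length at most $R/5$, allowing empty pieces. Indices are cyclic. By the girth assumption, each piece spans a tree. So it has the same vector as a path $P_i$ from $v_i$ to $v_{i+1}$. For the same reason, $P_i$ is the only path of length at most $R/5$ between these vertices.

Add a wheel with rim vertices $v'_1,\dots,v'_h$. Its rim edges have length $3R/10$ and its hub edges have length $7R/20$. Join $v_i$ to $v'_i$ by a *leg* of length $R/4$.

Within the wheel, the $h$ triangles have length $R$, and all other cycles are longer. A cycle that uses a leg contains two legs joined by a path in the wheel. If the cycle is short, this path is a single rim edge, because $R/2+6R/10>R$. The rest of the cycle then has length at most $R/5$, so it is the corresponding $P_i$. Thus the new short cycles are $h$ triangles and $h$ outer cycles, all of length at least $4R/5$. This proves the claims on girth and short cycles. The cyclomatic number increases by $3h-(h+1)$.

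Any circulation of $G'$ can be made zero on the hub edges by subtracting integer multiples of $h-1$ fixed triangles. It can then be made zero on the rim, and hence on the legs, by means of the outer cycles. By comparing ranks, these $2h-1$ cycles form a basis of a direct complement of $Z(G)$ in $Z(G')$. Finally, all $2h$ new short cycles, suitably oriented, sum to $\gamma(W)$. ∎

## 4 Stars in a Random Graph

Fix $0<\varepsilon<1/10$ and put
$$s:=\lceil2/\varepsilon\rceil+2,\qquad b:=\binom s2,\qquad t:=\binom{s-1}2 .$$
For a large integer $\ell$, put
$$d:=\ell^{\lceil\ln\ell\rceil},\qquad n:=\ell^3d^\ell,\qquad q:=d^{1/20},\qquad R:=40\ell+60 .$$
In this section and the next, $\ell$ is sufficiently large in terms of $\varepsilon$. The notation $o(\cdot)$ refers to $\ell\to\infty$ with $\varepsilon$ fixed, whereas constants in $\mathcal O(\cdot)$ are absolute. Notice that $\ell$ and $\ln n$ are $d^{o(1)}$, and that $d=e^{o(\ell)}$.

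We use the matrix Bernstein inequality (Tropp [16]). For independent Hermitian $n\times n$ matrices $X_i$ with mean zero, $\|X_i\|\le1$, and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$, it states that
$$\Pr\Bigl[\bigl\|\textstyle\sum_iX_i\bigr\|\ge\tau\Bigr]\le2n\exp\Bigl(-\frac{\tau^2}{2\sigma^2+2\tau/3}\Bigr).\tag{1}$$
For $\sigma^2=2d$ and $\tau=d^{2/3}/2$, the right-hand side is less than $n^{-3}$.

**The Base Graph.** Two vertices $u,v$ of a graph $H$ are *linked* if they are joined by exactly one path of length at most $\ell$, and this path has length $\ell$. We write $a(u,v)$ for its vector. A tuple is linked if any two of its entries are.

**Lemma 4.** *There are a graph $G_0$ on $n$ vertices, with adjacency matrix $A$, and a spanning subgraph $H=(V,E)$ such that*

1. *all degrees of $G_0$ lie in $d\pm d^{2/3}$, and $\|A-\frac dn\mathbf 1\mathbf 1^{\mathsf T}\|\le d^{2/3}$,*
2. *$H$ has girth at least $\ell+2$ and misses at most $nd/\ell^2$ edges of $G_0$, and*
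3. *at least a fraction $\ell^{-3b}/2$ of the tuples in $V^s$ is linked in $H$.*

*Proof.* Choose each edge of $G_0$ independently with probability $d/n$. By (1) and its scalar version, the first property fails with probability at most $1/n$. Obtain $H$ by deleting one edge from each cycle of length at most $\ell+1$.

Consider subdivisions $K$ of $K_s$ with numbered branch vertices, in which every edge becomes a path of length $\ell$. Their expected number in $G_0$ is
$$(1-o(1))\,n^{s+b(\ell-1)}(d/n)^{b\ell}=(1-o(1))\,n^s\ell^{-3b}.$$

Condition on $K\subseteq G_0$ and consider $G_0-E(K)$. In this graph, the expected number of paths of length at most $\ell$ between distinct vertices of $K$ is at most $(b\ell+s)^2\cdot2d^\ell/n=o(1)$. The expected number of cycles of length at most $\ell+1$ is at most $2d^{\ell+1}=2nd/\ell^3$. So with conditional probability $1-o(1)$, there is no such path and there are at most $nd/\ell^2$ such cycles. Then we call $K$ *good*.

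Let $K$ be good. As $K$ has girth $3\ell$, no cycle of $G_0$ of length at most $\ell+1$ uses an edge of $K$. Hence $K\subseteq H$, and the second property holds. Moreover, the tuple of branch vertices is linked and determines $K$. In particular, there are never more than $n^s$ good subdivisions.

Count the good subdivisions only when the first property holds. The expectation is at least $(1-o(1))n^s\ell^{-3b}-n^{s-1}$, so some outcome has all three properties. ∎

Fix these graphs and let $m:=|E|=(\frac12+o(1))nd$. For a walk $W$ in $G_0$, we define $\gamma(W)\in\mathbb Z^E$ by ignoring its steps outside $H$. We identify edges with unit vectors. When counting walks, we use that $(d\pm d^{2/3})^L=(1+o(1))d^L$ for $L\le d^{1/4}$.

The next lemma follows the usual spectral analysis of walks on expanders.

**Lemma 5.** *Let $I\subseteq E$ with $|I|=\delta m$ and $\delta\ge d^{-1/4}$. Consider the walks of length $L\le d^{1/4}$ in $G_0$.*

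1. *If $\iota(W)$ is the number of steps of $W$ in $I$, then $\sum_W2^{-\iota(W)}\le nd^Le^{-\delta L/8}$.*
2. *Let $\varphi:\mathbb Z^E\to\mathrm{GF}(p)^j$ be a homomorphism that maps the edges of $I$ to independent vectors, and let $\alpha,\beta:V\to\mathrm{GF}(p)^j$ be arbitrary. At most $nd^L(e^{-\delta L/5}+1/n)$ walks satisfy $\varphi(\gamma(W))=\alpha(u)+\beta(v)$, where $u$ and $v$ are the first and last vertex of $W$.*

*Proof.* Let $A_I$ be the adjacency matrix of $I$, and let $B=A-\theta A_I$ with $\theta\in\{\frac12,1\}$. Since $0\le B\le A$ entrywise, Lemma 4 gives
$$\|B\|^3\le\|ABA\|\le\frac{d^2}n\mathbf 1^{\mathsf T}B\mathbf 1+\mathcal O(d^{8/3})\le d^3\bigl(1-(1-o(1))\theta\delta\bigr).$$
Hence $\|B\|\le d(1-\theta\delta/4)$. For $\theta=\frac12$, the sum in the first claim is $\mathbf 1^{\mathsf T}B^L\mathbf 1\le n\|B\|^L$.

For the second claim, let $\chi$ be a uniformly random character of $\mathrm{GF}(p)^j$. Replace the entry of $A$ for each step $u\to v$ by $\chi(\varphi(\gamma(u\to v)))$. This gives a Hermitian matrix $A_\chi$. By orthogonality of characters, the number of walks in question is
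$$\mathbb E\sum_{u,v}\overline{\chi(\alpha(u))}\,(A_\chi^L)_{uv}\,\overline{\chi(\beta(v))}\ \le\ n\,\mathbb E\|A_\chi\|^L .$$

The part of $A_\chi$ outside $I$ has norm at most $\|A-A_I\|\le d(1-\delta/4)$. The values of $\chi\circ\varphi$ on $I$ are independent and have mean zero. By (1), the part on $I$ has norm at most $d^{2/3}$, except with probability $n^{-3}$. Outside this event, $\|A_\chi\|\le d(1-\delta/5)$. In any case, $\|A_\chi\|^L\le2d^L$. ∎

**Attaching Stars.** Give the edges of $H$ length 40. To *attach a star* to a linked tuple $(u_1,\dots,u_s)$, we join a new center to every $u_i$ by an edge of length 30. This creates $b$ *star cycles* of length $R$, one for each pair in the tuple. We associate with the star the $t$ circulations
$$a(u_1,u_i)+a(u_i,u_h)-a(u_1,u_h)\in\mathbb Z^E,\qquad2\le i<h\le s,\tag{2}$$
which we call its *rows*. Each row has Euclidean norm at most $3\sqrt\ell$.

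**Proposition 1.** *Stars can be attached to $H$ so that the resulting graph $H^*$ and the matrix $S$ of all rows have the following properties.*

1. *The only short cycles of $H^*$ are the star cycles.*
2. *$S$ has $m-j$ rows, where $1\le j\le2\varepsilon m$, and they are independent modulo every prime.*
3. *$\det(SS^{\mathsf T})\ge(\varepsilon^2\ell/100)^{m-j}$.*

*Proof.* We attach stars one at a time, as long as there are at most $(1-\varepsilon)m$ rows. We require of each new star that

- (a) each $u_i$ lies in fewer than $d^{1.1}$ earlier stars,
- (b) it creates no short cycles other than its star cycles,
- (c) all rows remain independent modulo every prime $p<q$, and
- (d) the combination of its rows with any real coefficient vector $c$ has squared distance at least $\frac{\varepsilon^2\ell}{100}\|c\|^2$ from the span of the earlier rows.

A uniformly random tuple is linked with probability at least $\ell^{-3b}/2=d^{-o(1)}$. For each requirement, we show that the tuple is linked and violates it with probability at most $d^{-1/10+o(1)}$. Hence the process can always continue.

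(a) There are at most $m$ earlier stars. So at most $sm/d^{1.1}=nd^{-1/10+o(1)}$ vertices are excluded.

(b) Any other new short cycle contains a path of length at most $40\ell$ between two vertices of the tuple that passes through $h\ge1$ earlier centers. Such a path has at most $\ell-3h/2$ edges of $H$. To count these paths from a given vertex, choose the number of edges of $H$, the positions of the centers, and then the steps. By (a), there are at most
$$\sum_{h\ge1}\ell\cdot\ell^h\,(2sd^{1.1})^h\cdot2d^{\ell-3h/2}=d^{\ell-0.4+o(1)}\le nd^{-1/3}.$$
So (b) is violated with probability at most $bd^{-1/3}$.

(c) Let $\varphi$ be the quotient map modulo $p$ and the earlier rows. At least $\varepsilon m$ edges have independent images. By (2), a dependency among the images of the new rows gives
$$\sum_{i<h}c_{ih}\,\varphi(a(u_i,u_h))=0$$
for some nonzero $c\in\mathrm{GF}(p)^b$. Fix $p$, $c$, a pair with $c_{ih}\ne0$, and all vertices of the tuple except $u_i$ and $u_h$. Every other summand depends on at most one of these two vertices. So the equation takes the form $\varphi(a(u_i,u_h))=\alpha(u_i)+\beta(u_h)$, where undefined values of $\alpha$ and $\beta$ are chosen arbitrarily. By Lemma 5, the tuple is linked and satisfies this with probability at most $e^{-\varepsilon\ell/5}+1/n$. There are at most $q^{b+1}=e^{o(\ell)}$ choices of $p$ and $c$. The total is less than $1/d$.

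(d) Let $P$ be the orthogonal projection of $\mathbb R^E$ onto the orthogonal complement of the earlier rows. Its trace is at least $\varepsilon m$. Hence $I=\{e:P_{ee}\ge\varepsilon/2\}$ has at least $\varepsilon m/2$ elements. By Lemma 5, at most $nd^\ell e^{-\varepsilon\ell/32}$ walks with $\ell$ steps have fewer than $\varepsilon\ell/32$ steps in $I$. Outside an event of probability at most $1/d$, each of the $b$ paths of a linked tuple therefore satisfies
$$\sum_{e\text{ on the path}}P_{ee}\ge\varepsilon^2\ell/64.\tag{3}$$

Call edges $e,f$, possibly equal, *close* if $|P_{ef}|\ge\ell^{-2}$. Since $\sum_fP_{ef}^2=P_{ee}\le1$, each edge is close to at most $\ell^4$ edges. We exclude close pairs at different positions of one path, and close pairs on two different paths.

In either case, choose an end $u_h$ of one of the paths involved that is not an end of the other path, if there is another. Fix the rest of the tuple. Then $u_h$ is reached from a fixed vertex by a walk with $\ell$ steps. One step of this walk is close to one of at most $2\ell$ edges that are determined before that step. This leaves at most $\ell\cdot2\ell^5\cdot2d^{\ell-1}=4\ell^3n/d$ choices for $u_h$. So close pairs occur with probability at most $d^{-1+o(1)}$.

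Without close pairs, the Gram matrix of the $b$ vectors $Pa(u_i,u_h)$ differs by at most one in each entry from the diagonal matrix of the sums in (3). Its least eigenvalue is at least $\varepsilon^2\ell/64-b\ge\varepsilon^2\ell/100$. For $2\le i<h$, the vector $a(u_i,u_h)$ occurs in exactly one row (2). This proves (d).

It remains to treat the primes $p\ge q$. When the process stops, choose a nonzero maximal minor $\mu$ of the matrix of rows. By Hadamard's inequality, $|\mu|\le(9\ell)^{m/2}$. By the Smith normal form, the rank drops modulo $p$ by at most the exponent $v_p(\mu)$ of $p$ in $\mu$. Furthermore,
$$\sum_{p\ge q}v_p(\mu)\le\frac{m\ln(9\ell)}{2\ln q}=o(m).\tag{4}$$
For each $p\ge q$, mark at most $v_p(\mu)$ rows whose removal restores independence modulo $p$. Discard every star that has a marked row. This removes $o(m)$ rows, so the first two properties hold. Requirement (d) remains true when earlier rows are removed. Hence each remaining star multiplies the Gram determinant by at least $(\varepsilon^2\ell/100)^t$. ∎

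## 5 Prescribing the Determinant

We describe the rest of the construction by generators and relations. Take $r$ copies of $H$. The *generators* are the $rm$ edges of these copies, together with some *auxiliary* generators. A *term* is either the vector of a walk with at most $\ell$ steps in one copy of $H$, or plus or minus an auxiliary generator.

**Definition 2 (System).** *A* system *has as relations the rows of $S$ in every copy, and a list of* extra relations*. Each extra relation is written as a nonempty sum of terms, and every auxiliary generator occurs in one of them. The* cost *is the total number of terms in the extra relations. The* group *of the system is the abelian group with these generators and relations.*

We may give a name to any sum of terms by adding an auxiliary generator and its defining relation. This changes neither the group nor the difference between the numbers of generators and relations.

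**Lemma 6.** *Suppose that a system of cost $c$ has as many relations as generators and has the group $\mathbb Z/N\mathbb Z$. Then $N$ is realized by a graph with cyclomatic number at most $(1+\varepsilon)rm+31c$.*

*Proof.* Take $r$ copies of $H^*$. Join a new vertex $o$ to every copy of every vertex in $V$ by an edge of length $R$. For each auxiliary generator, attach a cycle of length $R+1$ at $o$. In the resulting graph $G$, the short cycles are exactly the star cycles. Each copy has at most $m/t$ stars, and $(s-1)/t\le\varepsilon$. So the cyclomatic number is at most $(1+\varepsilon)rm+c$.

Use coordinates on $Z(G)$ with respect to the spanning tree formed by the edges of length $R$ and the first edge of every star. For one star, orient its edges away from the center. Write $y_2,\dots,y_s$ for its co-tree edges, and put $y_1=0$. Its star cycles have the vectors $y_i+a(u_i,u_h)-y_h$. Those with $i=1$ eliminate $y_2,\dots,y_s$, and the others become the rows (2). Thus $Q(G)$ is presented by the generators and the rows of $S$ in all copies. The cyclomatic number minus the number of short cycles equals the number of generators minus the number of these rows.

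Each term is represented by a closed walk at $o$ of length at most $3R$. Apply Lemma 3 to every extra relation, with $h$ equal to 15 times its number of terms. In total, the cyclomatic number grows by at most $30c$. Each application lowers the above difference by one, so it ends at zero. ∎

**Theorem 2.** *For every $\eta>0$, every sufficiently large integer $N$ is realized by a graph with cyclomatic number at most*
$$(2+\eta)\,\frac{\ln N}{\ln\ln\ln N}.$$

*Proof.* Put $X:=\ln N$ and $\ell:=\lfloor\ln X/(\ln\ln X)^3\rfloor$. Then $m=X^{o(1)}$ and $\ln\ell=(1+o(1))\ln\ln\ln N$. Let $S$ and $j$ be as in Proposition 1. We write $[S;M]$ for $S$ with the rows of $M$ appended.

By the Cauchy–Binet formula, some maximal minor of $S$ has square at least $2^{-m}\det(SS^{\mathsf T})$. So there is a matrix $M_0$ of $j$ unit rows such that $\Delta:=|\det[S;M_0]|$ satisfies
$$\ell^{(1/2-2\varepsilon)m}\le\Delta\le(9\ell)^{m/2}.$$
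We use $r:=\lceil X/\ln\Delta\rceil$ copies. Then $\Delta^r\ge N$, $r=X^{1-o(1)}$, and
$$rm\le\frac{1+o(1)}{1/2-2\varepsilon}\cdot\frac{\ln N}{\ln\ln\ln N}.\tag{5}$$
In five steps we construct a system as in Lemma 6, of cost $\mathcal O(\varepsilon rm)$. For sufficiently small $\varepsilon$, the theorem then follows from (5).

**Step 1: A cheap spanning set.** We find a list $Y$ of vectors in $\mathbb Z^E$, with $\mathcal O(\varepsilon m)$ terms in total, that together with $S$ spans $\mathrm{GF}(p)^E$ for every prime $p$.

We first append vectors of walks in $G_0$ to $S$, keeping independence modulo all $p<q$. Suppose that the present codimension is $i>m/q^2$. Put $L:=\lceil(5m/i)\ln(4q)\rceil$, which is at most $d^{1/4}$. There are $(1+o(1))nd^L$ walks with $L$ steps. By Lemma 5 with $\delta=i/m$ and $\alpha=\beta=0$, at most $(\frac14+o(1))nd^L$ of them are dependent on the present rows modulo some $p<q$.

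All these walks together have at most $L\cdot(2nd/\ell^2)\cdot2d^{L-1}$ steps outside $H$. So at most $4nd^L/\ell$ walks have more than $L/\ell$ such steps. We append the vector of a walk that has neither defect. It is a sum of at most $1+2L/\ell$ terms. Summing over $m/q^2<i\le j$ gives $\mathcal O(j+(m/\ell)\ln^2q)=\mathcal O(\varepsilon m)$ terms.

Let $Y$ consist of these vectors, the rows of $M_0$, and further edges that complete the span modulo each prime. A prime $p<q$ needs at most $m/q^2$ further edges. A prime $p\ge q$ needs at most $v_p(\Delta)$. As in (4), these are $o(m)$ edges in total.

**Step 2: One matrix for all primes.** We compress $Y$ to $j$ rows over $\mathbb Z[x]$. Superconcentrators with generic coefficients are a known device for preserving rank, cf. Cheung, Kwok, and Lau [2]. Our coefficients are powers of $x$, which will become shifts between the copies of $H$.

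By Valiant [17], there is an acyclic digraph with $|Y|$ sources, $|Y|$ sinks, and $\mathcal O(|Y|)$ nodes and arcs, in which any two equally large sets of sources and sinks are joined by vertex-disjoint paths. Give every arc an independent uniform exponent $\sigma\in\{1,\dots,m^3\}$. At the sources, let $f_v$ be the vectors of $Y$. At every other node put
$$f_v:=\sum_{(u,v)}x^{\sigma(u,v)}f_u.\tag{6}$$
Let $M_1(x)$ have the rows $f_v$ for $j$ fixed sinks.

By the Cauchy–Binet formula and Lindström's lemma [11],
$$\det[S;M_1(x)]=\sum_{\mathcal P}\pm\det[S;Y_{\mathcal P}]\;x^{\sigma(\mathcal P)}.$$
Here $\mathcal P$ ranges over the families of $j$ vertex-disjoint paths from sources to the fixed sinks. The matrix $Y_{\mathcal P}$ consists of the vectors at the sources used, and $\sigma(\mathcal P)$ is the sum of the exponents. Distinct families have distinct arc sets. By Step 1, for every $p$ some family has $p\nmid\det[S;Y_{\mathcal P}]$.

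We now use the isolation lemma [12]. If $g$ elements receive independent uniform weights in $\{1,\dots,K\}$, then any nonempty family of subsets has a unique lightest member with probability at least $1-g/K$. So $\det[S;M_1(x)]$ vanishes modulo a given prime with probability $\mathcal O(m^{-2})$. As $\Delta$ has $o(m^2)$ prime divisors, we can fix exponents for which it vanishes modulo none of them.

Put $B:=1+j\deg M_1$ and $M(x):=M_0+x^BM_1(x)$. The constant coefficient of $\det[S;M(x)]$ is $\pm\Delta$. By multilinearity, its part of degree at least $jB$ is $x^{jB}\det[S;M_1(x)]$. Hence
$$\det[S;M(x)]\ne0\quad\text{in }\mathrm{GF}(p)[x]\text{ for every prime }p.\tag{7}$$
The degree $D:=B+\deg M_1$ of $M$ is $\mathcal O(m^5)$. In particular, $D<r$.

**Step 3: Connecting the copies.** For $0\le i<r$, identify the edge $e$ of copy $i$ with $x^ie$. For each node $v$ and each such $i$, introduce an auxiliary generator that names $x^if_v\bmod x^r$. At a source, its definition uses the terms from Step 1. At any other node, (6) defines it with at most one term per entering arc.

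Impose the rows of $x^iM(x)$ as extra relations for $0\le i<r-D$. Each of them has two terms. The cost so far is $\mathcal O(\varepsilon rm)$.

After eliminating the auxiliary generators, the relations are the rows of $x^iS$ for $i<r$ and of $x^iM(x)$ for $i<r-D$. By (7), they are independent modulo every prime. So the group is free of rank $\nu:=Dj$, and there are $\nu$ more generators than relations.

Appending the $\nu$ unit rows of $x^iM_0$, for $r-D\le i<r$, would give a block triangular matrix with $r$ diagonal blocks $[S;M_0]$. Hence the images of these $\nu$ edges in $\mathbb Z^\nu$ have determinant $\pm\Delta^r$. For each prime $p\mid\Delta$, select $\nu$ edges whose images span $\mathbb Z^\nu$ modulo $p$. Let $U$ be the set of all these edges. Then $U$ generates the group, and $|U|=m^{\mathcal O(1)}=X^{o(1)}$.

**Step 4: Reducing the rank to one.** When the group is $\mathbb Z^i$, let $\mu_i$ be the largest absolute determinant of $i$ elements of $U$. We have $\mu_\nu\ge\Delta^r\ge N$. The coefficients of $M$ are at most $2^{\mathcal O(m)}$ in absolute value. So Hadamard's inequality, applied to the relation matrix, gives $\ln\mu_\nu\le X^{1+o(1)}$.

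For $i=\nu,\dots,2$, we impose one relation that leaves the group $\mathbb Z^{i-1}$ and satisfies
$$\mu_i\le\mu_{i-1}\le X^6\mu_i.\tag{8}$$
Since $\nu=X^{o(1)}$, it remains true throughout that a positive integer up to $X^6\mu_i$ has at most $X^2$ prime divisors.

By Iwaniec [4] and the Chinese remainder theorem, if one residue class is forbidden modulo each of $\omega\ge2$ primes, then at most $\mathcal O(\omega^2\ln^2\omega)$ consecutive integers are forbidden. For at most $X^2$ primes, any $X^5$ consecutive integers therefore include an admissible one.

Let $y_1,\dots,y_i\in U$ attain $\mu_i$. Start with $u'=0$ and go through all $y\in U$, with $y_2$ last. In each step, add $\lambda_yy$ to $u'$, where $1\le\lambda_y\le2X^5$. For each prime $p\mid\mu_i$ modulo which $u'$ and $y$ are not both zero, we require the new sum to be nonzero modulo $p$. This forbids at most one residue class for each $p$. In the last step there are two admissible coefficients. For at least one of them,
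$$\mu':=\det(y_1,u',y_3,\dots,y_i)\ne0 .$$
As $U$ generates the group, the final $u'$ is nonzero modulo every $p\mid\mu_i$. Put $\Lambda:=\sum_y\lambda_y$. Then $\Lambda\le2X^5|U|$ and $|\mu'|\le\Lambda\mu_i$.

Now consider $u=u'+\lambda y_1$. Modulo a prime $p\nmid\mu'$, the vectors $u'$ and $y_1$ are independent, so $u$ is nonzero. Modulo a prime $p\mid\mu'$, they are not both zero, since $y_1\equiv0$ implies $p\mid\mu_i$. Such a prime forbids at most one class for $\lambda$. Hence some $\lambda$ with $\Lambda<\lambda\le\Lambda+X^5$ makes $u$ nonzero modulo every prime.

Impose $u$ as a relation. The quotient is $\mathbb Z^{i-1}$. Up to sign, determinants in it are the determinants in $\mathbb Z^i$ with $u$ as an additional argument. By multilinearity, these are at most $(\Lambda+\lambda)\mu_i\le X^6\mu_i$ on $U$. On the other hand,
$$|\det(u,y_2,\dots,y_i)|\ge(\lambda-\Lambda)\mu_i\ge\mu_i .$$
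This proves (8). By repeated doubling with auxiliary generators, the relation costs $\mathcal O(|U|\ln X)$. All of Step 4 costs $X^{o(1)}=o(rm)$.

**Step 5: The last relation.** We now have a system of cost $c=\mathcal O(\varepsilon rm)$ with group $\mathbb Z$ and with one more generator than relations. Let $\psi$ be the quotient map, extended linearly to real combinations of all generators. Some edge $e$ has $|\psi(e)|=\mu_1\ge N$. We need an integer vector $z$ with $\psi(z)=N$ that is a sum of few terms. We find it by a randomized form of Babai's rounding [1].

Choose any integer vector $z_0$ with $\psi(z_0)=N$. Then $z_0-\frac N{\psi(e)}e$ is a real combination of the relations $\rho$. Round its coefficients independently to neighboring integers, preserving their means. Subtract the rounded combination from $z_0$. We obtain an integer vector
$$z=\frac N{\psi(e)}\,e+\sum_\rho\theta_\rho\,\rho,\qquad\psi(z)=N,$$
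where the $\theta_\rho\in[-1,1]$ are independent and have mean zero.

The contribution of the star rows has expected squared Euclidean norm at most $9\ell rm$. It is supported on $rm$ coordinates. Fix an outcome in which its $1$-norm is at most $3rm\sqrt\ell$.

The auxiliary part of $z$ has $1$-norm at most $c$. The edge part is an integer flow of $1$-norm at most $1+c\ell+3rm\sqrt\ell$. As the star rows are circulations, the absolute imbalances of this flow sum to at most $2+2c$. So it decomposes without cancellation into at most $1+c$ paths and some cycles. Every cycle of $H$ has more than $\ell$ edges. Cutting the paths and cycles into pieces with at most $\ell$ steps, we write $z$ as a sum of at most
$$c+(1+c)+\frac2\ell\bigl(1+c\ell+3rm\sqrt\ell\bigr)=\mathcal O(\varepsilon rm)$$
terms. After imposing $z$, the group is $\mathbb Z/N\mathbb Z$, and there are as many relations as generators. ∎

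## 6 Consequences

**Corollary 1.** *Among connected graphs with positive weights that have a minimal directed basis of determinant $N$, the least cyclomatic number is*
$$(2+o(1))\,\frac{\ln N}{\ln\ln\ln N}\qquad(N\to\infty).$$
*For odd $N$, the same holds for minimal undirected bases.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound we may assume $k\le\ln N$. Theorem 1 then gives $\ln N\le(\frac12+o(1))\,k\ln\ln\ln N$. ∎

**Corollary 2.** *Let $0<\eta<1/2$ and let $k$ be sufficiently large. Every positive integer $N\le(\ln k)^{(1/2-\eta)k}$ is realized with cyclomatic number exactly $k$. For positive weights, the largest determinant of a minimal basis is $(\ln k)^{(1/2+o(1))k}$, both for directed and for undirected bases.*

*Proof.* For all $N$ above a constant, Theorem 2 gives a realization with cyclomatic number at most $k$. Each of the finitely many smaller $N$ also has a realization: apply Lemma 3 to a cycle of length $R+1$ and a walk that goes around it $N$ times. Attaching triangles at a vertex raises the cyclomatic number to $k$. The last claim follows from Theorem 1 and the choice of an odd $N$. ∎

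Call a prime $p$ *safe* for a weighted graph if its minimal $\mathrm{GF}(p)$-bases are minimal directed bases. For such a prime, the directed problem can be solved entirely in arithmetic modulo $p$.

**Corollary 3.** *Over all connected graphs with positive weights and cyclomatic number $k$, the largest value of the least safe prime is $(\frac12+o(1))\,k\ln\ln k$.*

*Proof.* Fix a minimal directed basis $\mathcal C$. Every prime that does not divide $\det\mathcal C$ is safe. By the prime number theorem, the product of the primes up to $y$ is $e^{(1+o(1))y}$. So Theorem 1 gives the upper bound.

For the lower bound, fix a small $\eta>0$ and let $N$ be the product of the primes up to $(\frac12-2\eta)k\ln\ln k$. Realize $N$ by Corollary 2. The minimal directed basis is unique, and it is dependent modulo each of these primes. Hence none of them is safe. ∎

## 7 Conclusions

The classification in [9] says that undirected cycle bases have odd determinant. We have shown that minimality adds a bound on its size, and that up to the same first-order exponent every odd value occurs. This remains true for unit weights and unique optima. In the worst case, the minimal cycle bases that de Pina [8] proposed for cyclic timetabling thus describe $(\ln k)^{(1/2+o(1))k}$ translates of the set of periodic tensions.

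Several questions remain. Our bounds differ by a factor $(\ln k)^{o(k)}$, and we do not know whether $(c\ln k)^{k/2}$ is attained for some constant $c>0$. Our construction prescribes cyclic quotients, so one may ask for the least cyclomatic number needed for an arbitrary finite abelian group. Finally, our examples are very large and specially built. It would be useful to know the typical determinant of a minimal basis in a sparse random graph.
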